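# The Average Derivatives Method Is Complete for Smooth Index Models Identified on Every Support

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study regression models with continuous, possibly functionally dependent regressors. The models are built from finitely many unknown smooth functions by composition, differentiation, arithmetic, the exponential and the normal distribution function, and may include pointwise inequalities. We show that a parameter is identified on every open support if and only if it is given by a formula in finitely many derivatives of the regression function. In that case one average derivatives estimator is √N consistent and asymptotically normal at every sufficiently smooth structure. The required smoothness is finite and depends on the model. For polynomial restrictions with rational coefficients, an algorithm decides whether this case holds and returns the formula. On a prescribed support, by contrast, identification is undecidable.

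## 1. INTRODUCTION

Powell et al. (1989) and Härdle and Stoker (1989) estimated index coefficients by averaging the gradient of a nonparametric regression. Ai (2001) carried the idea over to the model

$$m(w)=E\{y\mid w\}=z(w)'\alpha+F(x(w)'\beta),\tag{1.1}$$

in which x and z are known functions of deep regressors w. If w₁ enters only as the first element of x, with coefficient one, then ∂₁m = F′. Hence

$$\partial_jm=(\partial_jz)'\alpha+\partial_1m\,(\partial_jx)'\beta,\qquad j\ge2.\tag{1.2}$$

The unknown function has disappeared, and the parameters can be recovered without numerical search.

The same three steps (differentiate, eliminate, average) have been used for transformation models (Horowitz, 1996), multiple index models (Donkers and Schafgans, 2008) and simultaneous equations (Matzkin, 2015). Each application has needed its own elimination. When none is found, it is not known whether the parameter is unidentified, is identified but estimable only at a slow rate, or merely awaits a better trick. General theory has not settled this. Chen et al. (2014) gave sufficient conditions for local identification, and identified parameters need not be estimable at the rate √N (Chamberlain, 1986; Khan and Tamer, 2010).

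This paper determines the reach of the method. We consider all models assembled from finitely many unknown smooth functions by composition, differentiation, arithmetic, exp and the normal distribution function Φ, subject to pointwise inequalities. They include multiple equations, multiple and nested indexes, and monotonicity or convexity restrictions. We obtain three results.

1. If the parameter is identified however small the open support of w, then a formula generalizing (1.2) exists. Its average is √N consistent and asymptotically normal whenever the true functions have enough derivatives and y has a finite variance. It suffices to check identification among analytic functions. For polynomial restrictions with rational coefficients, an algorithm does the check and finds the formula.

2. At each analytic regression function, generic or not, there are only two possibilities. Either a rank condition holds and the estimator is √N consistent, or identification fails on small supports around a dense open set of points.

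3. No algorithm decides identification on a prescribed support, even in a partially linear additive model with two unknown functions of three variables.

Thus, in this class, any proof of identification that uses no support condition yields a √N consistent estimator, however indirect the proof may be. This is a property of index models. Models that integrate against an unknown distribution lie outside the class, and there identified parameters can have no regular estimator (Escanciano, 2023).

The number of derivatives required and the cost of the algorithm may be very large. We make no claim of efficiency. The limit theory is pointwise; in the setting of the first result it is also locally uniform at a dense open set of reduced forms.

The closest earlier work is in systems theory. Ljung and Glad (1994) used differential algebra to rearrange identifiable ordinary differential equation models as linear regressions. Hong et al. (2020) gave an algorithm for their generic identifiability over the complex numbers, and Loman et al. (2026) studied such models with unknown observation maps. Byrne et al. (2024) treated generic solutions of evolution equations and gave sufficient conditions for particular solutions. Our equivalence concerns real, finitely differentiable functions under inequalities, covers nongeneric structures, and includes estimation.

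Our tools are classical. The elimination step, Theorem 1, adapts the theory of Riquier (1910), Ritt (1950) and Seidenberg (1956). For abstract ordered differential fields, elimination is due to Singer (1978) and Tressl (2005). In economics, Brown and Matzkin (1996) used quantifier elimination, and Chiappori and Ekeland (1999) used analytic existence theorems, to study testable restrictions.

## 2. ESTIMATOR

Let w ∈ ℝᵏ have density f on a known open set W. The *reduced form* m is the vector E{y|w} on W. If the model restricts f, we append f to m and include f > 0 among the restrictions. Let θ ∈ ℝᵈ be the parameter, and let u be a finite vector of latent functions of w. All open sets below are nonempty.

**ASSUMPTION 0.** *The model consists of:*

*(i) a finite Boolean combination of polynomial equations and inequalities in w, θ, m, u and finitely many derivatives of m and u; and*

*(ii) finitely many relations of the form uₐ = exp(u_b) or uₐ = Φ(u_b).*

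We call the model *algebraic* if (ii) is absent and the coefficients in (i) are rational.

Index models have this form. Indexes v₁, …, vₛ are latent functions defined by equations. A term F(v₁, …, vₛ), with F unknown, is a latent function uₐ satisfying

$$\operatorname{rank}(\nabla u_a,\nabla v_1,\dots,\nabla v_s)=\operatorname{rank}(\nabla v_1,\dots,\nabla v_s).\tag{2.1}$$

Every such composite satisfies (2.1). Conversely, the rank is locally constant on a dense open set. There the constant rank theorem gives uₐ = F(v) locally, with F as smooth as uₐ and v. We require F to be defined only near the values that its arguments take. When the rank is s, the derivatives of F are rational functions of the derivatives of uₐ and v, so shape restrictions on F fall under (i). Nuisance constants are latent functions with zero gradient, and logarithms and powers are obtained from (ii).

A *Cʳ structure* on an open set U is a triple (θ, m, u), with m and u in Cʳ(U), that satisfies the model at every point of U. Analytic structures are defined likewise. We say that θ is *identified on every support* within a class of structures if any two of them that are defined on the same open set and have the same m have the same θ.

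For a given order n, write

$$Jm(w)=\big(w,\ \partial^\lambda m(w):|\lambda|\le n\big)$$

for the *jet* of m. A set is *definable* if it is obtained from polynomial inequalities and the graphs of exp and Φ by finitely many Boolean operations, products and projections. A function is definable if its graph is.

**Theorem 1.** *Under Assumption 0, there are integers 1 ≤ n ≤ r and a definable family of sets S(j) ⊂ ℝᵈ, indexed by jets j of order n, with the following properties.*

*(i) For every Cʳ structure on U, θ ∈ S(Jm(w)) for all w in a dense open subset of U.*

*(ii) For every analytic m on U there is a dense open set Uₘ ⊂ U such that, whenever w₀ ∈ Uₘ and θ ∈ S(Jm(w₀)), an analytic structure (θ, m, u) exists near w₀.*

*For an algebraic model, S is semialgebraic, and n, r and S can be computed.*

For analytic m, the values of θ compatible with m on some open subset of U are therefore exactly those in ⋃{S(Jm(w)) : w ∈ Uₘ}.

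Let D be the set of jets at which S has exactly one element, and let ρ(j) be that element. The equation θ = ρ(Jm(w)) is the general form of (1.2). For example, in the model m = F(w′β) with |β| = 1 and F′ > 0, it reads β = ∇m/|∇m|.

We cannot simply insert an estimated jet into ρ. The set D may have lower dimension than the jet space, and ρ may be discontinuous. We therefore average a smooth piece of the formula and let the data select the piece.

Put ȳ = (1, y′)′ and h(w) = f(w)E{ȳ|w}. With a kernel K, a bandwidth b = b_N and K_b(·) = b⁻ᵏK(·/b), estimate h by

$$\hat h(w)=N^{-1}\sum_{i=1}^N\bar y_iK_b(w-w_i).$$

Where f > 0, Jm is a rational function of Jh. We may thus also regard D and ρ as defined on jets of h, and we do so in constructing the estimator.

The definable sets form an o-minimal structure (Wilkie, 1999). We use two consequences (van den Dries and Miller, 1996, Section 4).

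- **(O1)** A definable family of nonempty sets has a definable selection.
- **(O2)** Given a definable function and an integer q, the ambient space has a finite partition into definable Cᑫ submanifolds, called strata, with the following properties. The domain of the function is a union of strata, and the function is Cᑫ on each of these. For each stratum M, the set cl(M)∖M is a union of strata of smaller dimension.

Apply (O2) to ρ with q = n + 2. A *window* a consists of a stratum Mₐ ⊂ D and an open ball Bₐ of jets, with rational center and radius, such that:

- Mₐ ∩ Bₐ is nonempty and closed in Bₐ;
- the projection Qₐ of cl(Bₐ) on the w coordinates lies in W;
- on Mₐ ∩ Bₐ, ρ agrees with a Cⁿ⁺² function ρₐ defined on the whole jet space.

Every jet in D whose w coordinate is in W belongs to Mₐ ∩ Bₐ for windows with arbitrarily small balls. Enumerate the windows as a = 1, 2, …. For each, fix ρₐ and a smooth function χₐ that is positive on Bₐ and zero elsewhere. Define

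$$\pi_a(h)=\int\chi_a(Jh)\,dw,\qquad e_a(h)=\int\chi_a(Jh)\operatorname{dist}(Jh,M_a)\,dw.$$

Let â be the smallest a ≤ N such that πₐ(ĥ) > N^{-1/4} ≥ eₐ(ĥ). The proposed estimator is

$$\hat\theta=\pi_{\hat a}(\hat h)^{-1}\int\chi_{\hat a}(J\hat h(w))\,\rho_{\hat a}(J\hat h(w))\,dw.\tag{2.2}$$

If there is no such a, set θ̂ = 0. No search over θ or over the unknown functions is involved.

## 3. ASYMPTOTIC RESULTS

Call a window *valid* if πₐ(h) > 0 and eₐ(h) = 0, and let a be the first valid window. Put G = χₐ(ρₐ − θ₀), and let G_λ be its matrix of derivatives with respect to the jet coordinate ∂^λh. Define

$$s(w)=\sum_{|\lambda|\le n}(-1)^{|\lambda|}\partial^\lambda\{G_\lambda(Jh(w))\},$$

with s = 0 outside W. We shall show that â = a with probability tending to one, and that

$$\sqrt N(\hat\theta-\theta_0)=\frac{1}{\pi_a(h)\sqrt N}\sum_{i=1}^N\big[s(w_i)\bar y_i-E\{s(w)\bar y\}\big]+o_p(1).\tag{3.1}$$

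The asymptotic covariance matrix is therefore Ω = πₐ(h)⁻² Var{s(w)ȳ}. It may be singular.

To estimate it, put Ĝ = χ_â(ρ_â − θ̂) and

$$\hat s(v)=\sum_{|\lambda|\le n}\int\hat G_\lambda(J\hat h(w))\,(\partial^\lambda K_b)(w-v)\,dw.$$

Let Ω̂ be the sample covariance matrix of ŝ(wᵢ)ȳᵢ/π_â(ĥ). The conditions are as follows, with p > k + 2n an integer.

**ASSUMPTION 1.** *The (wᵢ, yᵢ) are i.i.d., E|y|² < ∞, and f > 0 on W.*

**ASSUMPTION 2.** *m is the reduced form of a Cʳ structure (θ₀, m, u) on W. Both m and f belong to Cⁿ⁺ᵖ(W).*

**ASSUMPTION 3.** *K is smooth, has compact support and integrates to one. Its moments of orders 1, …, p − 1 vanish.*

**ASSUMPTION 4.** *Nb²ᵏ⁺⁴ⁿ → ∞ and Nb²ᵖ → 0.*

**ASSUMPTION 5 (rank condition).** *Jm(w) ∈ D for all w in some open subset of W.*

For n = 1, the bound on p is the one used by Ai (2001).

**Theorem 2.** *Under Assumptions 0–5, √N(θ̂ − θ₀) converges in distribution to N(0, Ω), and Ω̂ = Ω + oₚ(1).*

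The main theorem shows that the rank condition asks for nothing beyond identification on small supports.

**Theorem 3.** *Let Assumption 0 hold.*

*(a) There is an integer r\* ≥ r, depending only on the model, for which the following are equivalent.*

1. *θ is identified on every support among analytic structures.*
2. *θ is identified on every support among C^{r\*} structures.*
3. *Every C^{r\*} structure satisfies Jm(w) ∈ D and θ = ρ(Jm(w)) on a dense open subset of its domain.*
4. *For every open W, √N(θ̂ − θ₀) has a centered normal limit whenever Assumptions 1–4 hold with a C^{r\*} structure.*

*For algebraic models, an algorithm decides whether these statements hold.*

*(b) Let (θ₀, m, u) be a Cʳ structure on W with m analytic. Then exactly one of the following holds.*

1. *The rank condition holds.*
2. *Every point of a dense open subset of W has a neighborhood on which m is also the reduced form of an analytic structure with θ ≠ θ₀.*

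The choice of window is a pretest, and (3.1) need not be uniform near degenerate structures. In an identified model these are exceptional. Let ℋ be the set of functions h that arise under Assumptions 1–2 from C^{r\*} structures on W. Give it the topology of Cⁿ convergence on compact sets.

**Proposition 1.** *Suppose that Assumptions 0, 3 and 4 and the statements in Theorem 3(a) hold. There is a dense open set ℋ₀ ⊂ ℋ with the following property. Let the distributions μ_N and μ satisfy Assumptions 1–2 with C^{r\*} structures, and let (θ_N, h_N) and (θ₀, h) correspond to them. Suppose that:*

- *h ∈ ℋ₀;*
- *μ_N → μ weakly, with |y|² uniformly integrable;*
- *on compact subsets of W, h_N is bounded in Cⁿ⁺ᵖ and h_N − h = O(N^{-1/2}) in Cⁿ.*

*Then, under μ_N, √N(θ̂ − θ_N) converges in distribution to N(0, Ω).*

Theorem 3 can be used without computing ρ. To illustrate, extend (1.1) to any fixed number L of indexes:

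$$E\{y\mid w\}=z(w)'\alpha+\sum_{l=1}^LF_l(x(w)'\beta_l).\tag{3.2}$$

Here x and z are vectors of polynomials, each β_l has first element one, and the β_l are in strictly increasing lexicographic order. No deep regressor need be excluded from any term, and L may exceed k.

**Corollary 1.** *Suppose that the true indexes v_l = x′β_l in (3.2) are nonconstant and that:*

*(i) ∇(x′γ) is everywhere parallel to ∇v_l only if γ is a multiple of β_l;*

*(ii) z′δ equals a sum Σ_l g_l(v_l), with each g_l analytic, on an open set only if δ = 0;*

*(iii) each F_l is analytic and satisfies no nontrivial homogeneous linear differential equation with polynomial coefficients on any interval.*

*Then the rank condition holds on every open W. Under Assumptions 1–4, the estimator (2.2) of (α, β₁, …, β_L) is √N consistent and asymptotically normal.*

Conditions (i) and (ii) rule out reparametrizations. Condition (iii) holds for any link that is meromorphic on the complex plane with infinitely many poles, such as the logistic function or the inverse Mills ratio. The estimator does not use the form of the links.

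Finally, a parameter may be identified by comparing distant points of a particular support, although no small part of that support identifies it. The next result shows that no algorithm covers such arguments.

**Theorem 4.** *Consider the models*

$$E\{y\mid w\}=\alpha z(w)+F_1(x_1(w))+F_2(x_2(w)),\qquad w\in W\subset\mathbb R^3,$$

*where F₁ and F₂ are unknown bounded C^∞ functions on ℝ³. The support W is a finite disjoint union of open boxes with rational or infinite endpoints. On each box, z equals 0 or 1, and x₁ and x₂ are translations by integer vectors. No algorithm decides from (W, z, x₁, x₂) whether α is identified.*

## APPENDIX

### Facts from differential algebra

A differential polynomial is a polynomial, with rational or real coefficients, in the derivatives of finitely many unknown functions. A *ranking* is a total order of these derivatives that is preserved by differentiation and places each one below its own proper derivatives. It is a well-ordering.

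The *leader* of a polynomial is the highest derivative in it. The *separant* is its partial derivative with respect to the leader. We write (A) for the ideal generated by a set A, and [A] for the ideal generated by A and all its derivatives. The ideal I:H^∞ consists of those g for which Hᵉg ∈ I for some e.

A *regular system* (A, H) consists of a finite set A with distinct leaders and a polynomial H, the product of the system's inequations. Every separant of A divides a power of H. Neither A nor H contains a proper derivative of a leader of A. There is also a coherence condition, which we use only through (D2). Call the proper derivatives of leaders *derived*, and all other derivatives *basic*.

- **(D1)** For any ranking and any finite set P, there are finitely many regular systems, possibly none, such that √[P] = ⋂ᵢ [Aᵢ]:Hᵢ^∞ and each of these ideals is proper. Over ℚ they can be computed (Boulier et al., 2009; Hubert, 2003).
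- **(D2)** For a regular system, a polynomial in basic derivatives lies in [A]:H^∞ if and only if it lies in (A):H^∞. This is Rosenfeld's lemma (same references).
- **(D3)** Every increasing chain of radical differential ideals stabilizes. This is the Ritt–Raudenbush theorem (Ritt, 1950).

We need a standard consequence.

- **(D4)** Any assignment of real values to the basic derivatives with A = 0 and H ≠ 0 extends to the Taylor coefficients of formal power series that solve every equation in [A]:H^∞.

Indeed, let R be the ring of differential polynomials and R₀ the subring generated by the basic derivatives. Differentiating an element of A and dividing by its separant expresses each derived derivative through lower ones. So the map R₀[1/H]/(A) → R[1/H]/[A] is onto. It is one-to-one by (D2). The assignment therefore extends to one that annihilates [A]. The resulting series solve A = 0 and make H an invertible series, which gives (D4).

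### Proof of Theorem 1

The proof does not use the meaning of m. In particular, m may have no components.

*Step 1: reduction to equations.* For each relation uₐ = Φ(u_b), add to the model the latent functions u_e = −u_b²/2 and u_c = exp(u_e). Let g₁, g₂, … be the finitely many polynomials in Assumption 0(i), and introduce a latent function tᵢ for each.

For each sign pattern σ that the model permits, form a system P_σ consisting of:

- gᵢ = tᵢ = 0 if σᵢ = 0, and tᵢ²gᵢ = σᵢ if σᵢ = ±1;
- ∂ᵢwⱼ = δᵢⱼ and ∇θ = 0, with w and θ regarded as unknown functions;
- ∇uₐ = uₐ∇u_b for each relation uₐ = exp(u_b);
- ∇uₐ = (2π)^{-1/2}u_c∇u_b for each relation uₐ = Φ(u_b).

The sign pattern of a structure is locally constant on a dense open set. There the structure extends to a solution of some P_σ, with a fixed loss of derivatives. Conversely, suppose that a solution of P_σ on a connected set satisfies Assumption 0(ii) at one point. By the last two groups of equations, it does so everywhere.

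Call w and m *observable*. From now on, let u = (u₁, …, u_q) list all the other unknowns, including θ and the tᵢ. Rank every derivative of u above every observable derivative. Within each of the two groups, order the derivative ∂^λ of the i-th unknown lexicographically by (|λ|, λ₁, …, λ_k, i).

*Step 2: a finite list of regular systems.* Build a tree with root P_σ. At a node P, apply (D1), record the systems (Aᵢ, Hᵢ), and give P the children P ∪ {Hᵢ}. The proper ideal [Aᵢ]:Hᵢ^∞ contains √[P] but not Hᵢ. Hence the radical ideal grows strictly along each edge. By (D3) and König's lemma, the tree is finite. Let ℒ be the list of all recorded systems, over all σ.

At a node P, choose one element from each Aᵢ. By (D1), some power of their product is a combination of finitely many derivatives of elements of P. The empty product is 1. There are finitely many such identities in all, and over ℚ they can be found by enumeration.

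Take a solution of P on an open set, smooth enough for all these identities to apply. Each of the products vanishes on it. So at every point, all the elements of some Aᵢ vanish. Finitely many closed sets then cover the open set, and thus some Aᵢ vanishes on an open subset.

On that subset either Hᵢ is nonzero somewhere, or the solution also solves the child P ∪ {Hᵢ}. Descending the finite tree, we find (A, H) ∈ ℒ and an open subset on which A = 0 and H ≠ 0.

*Step 3: definition of S and proof of (i).* Let n ≥ 1 bound the orders occurring in ℒ. Let ξ denote a real vector of values for the derivatives of u of order at most n. Give the derivatives of w their true constant values.

Call ξ a *witness* for j if it satisfies Assumption 0(ii) and (j, ξ) satisfies A = 0 and H ≠ 0 for some (A, H) ∈ ℒ. Let S(j) be the set of θ coordinates of the witnesses for j. This family is definable. For an algebraic model it is semialgebraic and computable, by Tarski (1951).

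Choose r ≥ n large enough for Steps 1 and 2. For a Cʳ structure, every open subset of U then contains an open set on which the true derivatives of u are witnesses. This proves (i).

*Step 4: a formal structure with the given m.* Evaluate at the analytic function m all the equations in ℒ that involve only observables. Let Uₘ be the set of points near which each of the resulting functions is either identically zero or nowhere zero. It is dense and open.

Take w₀ ∈ Uₘ and a witness ξ for Jm(w₀), with its system (A, H). Assign values to the basic derivatives as follows:

- observable derivatives receive their true values at w₀;
- derivatives of u of order at most n receive their values in ξ;
- derivatives of u of order greater than n receive zero.

Then A = 0 and H ≠ 0. By (D4) we obtain a formal solution of the corresponding P_σ.

Its observable part is the Taylor series of (w, m) at w₀. To see this, consider an element of A with an observable leader. By the choice of ranking, it involves only observables. It vanishes at w₀, hence identically near w₀, and its separant is nonzero at w₀. So the formal and the true derivatives satisfy the same differentiated equations. These equations determine each derived observable derivative from lower ones, and induction on the ranking gives the claim.

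Undifferentiated unknowns are basic, so they keep their values in ξ. Thus θ has the required value, and Assumption 0(ii) holds at w₀. By Step 1, it remains to prove that the series u converge.

*Step 5: convergence.* We use Riquier's majorant method. Translate w₀ to 0. Differentiating the elements of A shows that each derived derivative of u of order n + 1 satisfies

$$\partial^\lambda u_i=\sum c_{i\lambda,l\mu}\,\partial^\mu u_l+c_{i\lambda}.\tag{A.1}$$

The sum runs over lower-ranked derivatives of order n + 1. Since m is analytic and the separants are nonzero at 0, the coefficients are convergent power series in w and in the differences ∂^κu − ∂^κu(0), |κ| ≤ n.

Every derived derivative of u of higher order is a derivative of one on the left of (A.1). Every basic derivative of u of order greater than n vanishes at 0.

Choose an integer Λ > max(n + 1, q). Among derivatives of order n + 1, the integer

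$$\omega(i,\lambda)=i+\sum_{l=1}^k\lambda_l\Lambda^{k+1-l}$$

increases strictly with the rank. Replace uᵢ by

$$T^{-i}u_i\big(T^{-\Lambda^k}w_1,\dots,T^{-\Lambda}w_k\big).$$

This multiplies c_{iλ,lμ}(0) by T^{ω(l,μ)−ω(i,λ)} ≤ 1/T. Taking T large, we may assume that the sum of all the |c_{iλ,lμ}(0)| is at most 1/2.

Put t = w₁ + ⋯ + w_k, and write ≪ for coefficientwise domination in absolute value. Let Cₑ be the largest |∂^λuᵢ(0)| with |λ| ≤ e, and put

$$Y(t)=\sum_{e\ge1}C_{n+e}\,t^e/e!.$$

Each difference ∂^κuᵢ − ∂^κuᵢ(0) with |κ| ≤ n is ≪ Y. Each derivative of order n + 1 is ≪ Y′.

In each series c_{iλ,lμ}, replace the coefficients by their absolute values, every w_l by t, and every difference by Y. Let Γ(t, Y) be the sum of the results. Form Δ(t, Y) in the same way from the c_{iλ}, and add Cₙ + Y to it. Both are convergent series with nonnegative coefficients, and Γ₀ = Γ(0, 0) ≤ 1/2.

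The e-th derivative at 0 of ΓY′ + Δ bounds all derivatives of u of order n + 1 + e, by (A.1). It bounds those of lower order because of the term Cₙ + Y. Hence Y′ ≪ ΓY′ + Δ, and so

$$(1-\Gamma_0)Y'\ll\{\Gamma(t,Y)-\Gamma_0\}Y'+\Delta(t,Y).$$

The coefficient of tᵉ on the right is a nondecreasing function of the coefficients of Y up to tᵉ, and involves no others. By induction Y ≪ V, where

$$V'=\frac{\Delta(t,V)}{1-\Gamma(t,V)},\qquad V(0)=0.$$

Cauchy's theorem shows that V is analytic. Thus u converges, and (ii) follows. ∎

### Proof of Theorem 2

A locally closed set without interior is nowhere dense, and strata are locally closed. Consequently, if a continuous map sends an open set into a finite union of strata, it sends some open subset into a single stratum.

By Assumption 5, Jh therefore maps some open set U ⊂ W into one stratum M ⊂ D. Take w₀ ∈ U and a window with stratum M whose ball contains Jh(w₀) and projects into U. This window is valid.

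Let a be the first valid window. On the open set where Jh ∈ Bₐ, we have Jh ∈ Mₐ. By Theorem 1(i), ρₐ(Jh) = θ₀ on a dense subset of that set, and by continuity on all of it. Thus

$$G(Jh(w))=0\quad\text{for all }w\in W.\tag{A.2}$$

For compact Q ⊂ W, integrating the variance and expanding the bias gives

$$E\int_Q|J\hat h-Jh|^2dw=O\{(Nb^{k+2n})^{-1}+b^{2p}\}=o(N^{-1/2}).\tag{A.3}$$

The integrands of π_{a′} and e_{a′} are Lipschitz in the jet. So for each a′ ≤ a, both quantities are estimated with error oₚ(N^{-1/4}). Each a′ < a has π_{a′}(h) = 0 or e_{a′}(h) > 0, and is rejected with probability tending to one. Likewise a is accepted. Hence P(â = a) → 1.

The remaining argument is the usual linearization of a kernel functional (Newey, 1994). The function G has bounded second derivatives, and G_λ(Jh) is a Cⁿ function supported in Qₐ. By (A.2), (A.3) and integration by parts,

$$\pi_a(\hat h)(\hat\theta-\theta_0)=\int G(J\hat h)\,dw=\int s\,(\hat h-h)\,dw+o_p(N^{-1/2}).$$

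The last integral has mean O(bᵖ) = o(N^{-1/2}). Moreover,

$$\int s\hat h\,dw=N^{-1}\sum_is_b(w_i)\bar y_i,\qquad s_b(v)=\int s(w)K_b(w-v)\,dw.$$

Since s is continuous with compact support, s_b → s uniformly. Replacing s_b by s in the centered sum therefore makes an error with variance o(1/N). This proves (3.1), and the central limit theorem gives the normal limit.

Finally, the formula for ŝ yields s_b when G and h replace Ĝ and ĥ. By the Cauchy–Schwarz inequality, with probability tending to one,

$$\sup_v|\hat s(v)-s_b(v)|\le Cb^{-n-k/2}\big(\|J\hat h-Jh\|_{L^2(Q_a)}+|\hat\theta-\theta_0|\big).$$

The right side is oₚ{(Nb²ᵏ⁺⁴ⁿ)^{-1/4}} = oₚ(1). The law of large numbers gives Ω̂ = Ω + oₚ(1). ∎

### Proof of Theorem 3

**Lemma.** *For every model there is an integer r₀ such that, if a C^{r₀} structure exists on some open set, then an analytic structure exists on some open set. For algebraic models, the existence of an analytic structure is decidable.*

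*Proof.* Treat m as latent and apply Theorem 1 with an empty reduced form, so that the jet is w alone. By (i), a sufficiently smooth structure forces {w : S(w) ≠ ∅} to have an interior point. By (ii), an analytic structure exists whenever that set has an interior point. For a semialgebraic set defined over ℚ, this property is decidable (Tarski, 1951). ∎

*Part (a), 1 ⇒ 3.* Enlarge the model by two vectors of latent functions, ξ¹(w) and ξ²(w). Require them to be witnesses for Jm(w) with different θ coordinates. Impose no differential relations among their components. The enlarged model satisfies Assumption 0. Let r₀ be its integer in the Lemma, and put r\* = max(r, r₀ + n).

Suppose that, for some C^{r\*} structure, S(Jm(w)) has at least two elements for all w in an open set. By (O1), a pair of witnesses with different θ coordinates can be chosen as a definable function of the jet. By (O2), this function is C^{r₀} on each of finitely many strata. On a smaller open set, Jm stays in one stratum. Composing with Jm gives a C^{r₀} structure of the enlarged model.

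By the Lemma, the enlarged model has an analytic structure. Its reduced form m̃ is analytic, and S(Jm̃(w)) has at least two elements at every point. Theorem 1(ii) now gives two analytic structures of the original model, on a common open set, with reduced form m̃ and different parameters. This contradicts statement 1.

So, for every C^{r\*} structure, the set where S(Jm(w)) has at least two elements has no interior. It is a finite union of locally closed sets, hence nowhere dense. Theorem 1(i) then gives statement 3.

*The other implications.* The implications 3 ⇒ 2 ⇒ 1 are immediate, and 3 ⇒ 4 follows from Theorem 2.

For 4 ⇒ 1, take two analytic structures with the same m. If f is not part of m, put f = 1. Choose a ball W, with closure in their domain, so small that ∫_W f < 1. Let w have density f on W and put its remaining mass outside W. Let y equal the prescribed conditional mean on W, and zero elsewhere. This distribution satisfies Assumptions 1–2 for both structures. Thus θ̂ converges to both parameters, and they are equal.

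*Decidability.* Form the model with a common m, two copies of (θ, u), and the restriction that the two parameters differ. Statement 1 fails exactly when this model has an analytic structure. Apply the Lemma.

*Part (b).* Suppose the rank condition fails. Then every open subset of W contains a point w₀ ∈ Wₘ with θ₀ ∈ S(Jm(w₀)) and Jm(w₀) ∉ D. The set S(Jm(w₀)) has a second element, which Theorem 1(ii) realizes near w₀. The points having such a neighborhood therefore form a dense set, and this set is clearly open.

Conversely, suppose Jm ∈ D on an open set U. If alternative 2 also held, two structures with different parameters would share m on an open subset of U. By Theorem 1(i), both parameters would belong to S(Jm(w)) at some w ∈ U. This is impossible. ∎

### Proof of Proposition 1

Let ℋ₀ be the open set on which the first valid window is locally constant. To prove that it is dense, take an open set 𝒪 ⊂ ℋ. Among the strata met by the jets of members of 𝒪, choose one of largest dimension, say M, and let Jh₁(w₁) ∈ M with h₁ ∈ 𝒪.

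By (O2), a small ball around this jet meets only M and strata of larger dimension. So every jet of a member of 𝒪 that lies in the ball lies in M. Statement 3, applied to h₁, gives M ⊂ D. A window a with stratum M, whose ball contains Jh₁(w₁) and lies in that ball, is then valid for all h near h₁.

The functionals π_{a′} and e_{a′} are continuous. Hence the set where a′ is valid is locally closed, and its boundary is nowhere dense. Near h₁, and away from these boundaries for a′ ≤ a, the first valid window is locally constant. Thus ℋ₀ meets 𝒪.

Now let h ∈ ℋ₀ have first valid window a. This window is valid for h_N when N is large, and so θ_N → θ₀. For a′ ≤ a, the values of π_{a′} and e_{a′} at h_N differ from those at h by O(N^{-1/2}). The bound (A.3) and the bias bound hold uniformly along the sequence. Hence P(â = a) → 1, and the linearization in the proof of Theorem 2 holds with θ_N and the corresponding function s_N.

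By the Arzelà–Ascoli theorem, h_N → h in C²ⁿ on compact sets, so s_N → s uniformly. Thus (3.1) holds under μ_N, centered at θ_N. Weak convergence and uniform integrability give convergence of the covariance matrices and the Lindeberg condition. ∎

### Proof of Corollary 1

By Theorem 3(b), it suffices to show that an identity

$$z'\alpha+\sum_lF_l(x'\beta_l)=z'\tilde\alpha+\sum_l\tilde F_l(x'\tilde\beta_l)$$

on an open set, with analytic F̃_l, forces the parameters to agree. We use the elimination method of Abel (1823).

Suppose some β_l is not among the β̃'s, and write F and v for its link and index. The identity has the form

$$\sum_ec_eF^{(e)}(v)+\sum_i\sum_ec_{ie}\,g_i^{(e)}(q_i)=R.\tag{A.4}$$

Here the coefficients and R are rational functions of w, and some cₑ is nonzero. By (i), each qᵢ is a polynomial whose gradient is not everywhere parallel to ∇v.

Fix i. Choose coordinates a and b for which the vector field X = (∂ₐqᵢ)∂_b − (∂_bqᵢ)∂ₐ has Xv ≢ 0. Note that Xqᵢ = 0. Divide (A.4) by the coefficient of the highest derivative of gᵢ, and apply X.

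The result again has the form (A.4). The highest order of gᵢ has fallen, or gᵢ has disappeared. The highest order of F has risen by one, with a nonzero coefficient. No function that was absent has reappeared.

In this way remove the gᵢ one at a time. If R ≢ 0, divide by R and apply a derivative ∂ₐ with ∂ₐv ≢ 0. We obtain a nontrivial identity Σ cₑF⁽ᵉ⁾(v) = 0.

Restrict it to a segment, with parameter τ, on which the coefficients are finite, the leading one is nonzero, and t = v(τ) has a nonzero derivative. The field ℝ(τ) is closed under d/dt, so the derivatives of F span a finite-dimensional space over it. Since ℝ(τ) is a finite extension of ℝ(t), they are linearly dependent over ℝ(t). This contradicts (iii).

So each of the L distinct vectors β_l is among the β̃'s, and the ordering gives β̃_l = β_l. Then z′(α − α̃) = Σ_l (F̃_l − F_l)(v_l), and (ii) gives α̃ = α. ∎

### Proof of Theorem 4

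We combine the closed paths of Diliberto and Straus (1951) with the simulation of machines by piecewise affine maps, as in Moore (1990).

It is undecidable whether a deterministic two-counter machine halts when started with empty counters (Minsky, 1967). We may assume that the machine empties its counters before halting and that its starting and halting states differ.

A configuration is a point of ℤ³ listing the two counters and the state. The program is a finite list of rules. Rule l applies in state s_l when each counter lies in a specified one of the sets {0}, {1, 2, …} and {0, 1, …}. It adds an integer vector τ_l to the configuration.

Append, for each state, an *idle* rule with τ_l = 0 that applies for all counter values. Append also a rule 0 that applies only to the halting configuration with empty counters and sends it to the starting configuration.

For rule l, form a box W_l. Its first two sides are obtained by replacing the three counter sets by (−1/4, 1/4), (3/4, ∞) and (−1/4, ∞), respectively. Its third side is (l − 1/4, l + 1/4). Let W be the union of these boxes. On W_l put

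$$x_1(w)=w+(0,0,s_l-l),\qquad x_2(w)=x_1(w)+\tau_l,\qquad z(w)=1\{l=0\}.$$

*Suppose the machine halts.* Its run, closed by rule 0, is a cycle c₀, …, c_T, c_{T+1} = c₀. For v ∈ (−1/4, 1/4)³, let w_t be the point with x₁ = c_t + v in the box of the rule used at step t. Let w̄_t be the point with x₁ = c_t + v in the corresponding idle box. Then

$$\sum_{t=0}^T\{m(w_t)-m(\bar w_t)\}=\alpha+\sum_{t=0}^T\{F_2(c_{t+1}+v)-F_2(c_t+v)\}=\alpha.$$

So α is identified.

*Suppose the machine does not halt.* Let 𝒞 be the set of configurations from which it never halts. This set contains the starting configuration but not the halting one. Every rule other than rule 0 preserves both 𝒞 and its complement.

Choose a smooth function ζ that equals one on (−1/4, 1/4)³ and is supported in (−1/3, 1/3)³. Put

$$F(v)=\sum_{c\in\mathcal C}\zeta(v-c).$$

This function is bounded and C^∞.

Let w ∈ W_l with l ≠ 0. If x₁(w) is within 1/3 of an integer point in every coordinate, that point is a configuration to which rule l applies, and so F(x₂) = F(x₁). Otherwise both values are zero. On W₀ we have F(x₂) = 1 and F(x₁) = 0.

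Thus z = F(x₂) − F(x₁) on W. Any change in α can be absorbed into F₁ and F₂, so α is not identified.

An algorithm for identification would therefore decide the halting problem. ∎

## REFERENCES

Abel, N. H. (1823). Méthode générale pour trouver des fonctions d'une seule quantité variable. *Œuvres complètes*, Vol. I.

Ai, C. (2001). A modified average derivatives estimator. *Econometric Reviews* 20.

Boulier, F., Lazard, D., Ollivier, F. and Petitot, M. (2009). Computing representations for radicals of finitely generated differential ideals. *Applicable Algebra in Engineering, Communication and Computing* 20.

Brown, D. J. and Matzkin, R. L. (1996). Testable restrictions on the equilibrium manifold. *Econometrica* 64.

Byrne, H. M., Harrington, H. A., Ovchinnikov, A., Pogudin, G., Rahkooy, H. and Soto, P. (2024). Algebraic identifiability of partial differential equation models. arXiv:2402.04241.

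Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32.

Chen, X., Chernozhukov, V., Lee, S. and Newey, W. K. (2014). Local identification of nonparametric and semiparametric models. *Econometrica* 82.

Chiappori, P.-A. and Ekeland, I. (1999). Aggregation and market demand: an exterior differential calculus viewpoint. *Econometrica* 67.

Diliberto, S. P. and Straus, E. G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific Journal of Mathematics* 1.

Donkers, B. and Schafgans, M. (2008). Specification and estimation of semiparametric multiple-index models. *Econometric Theory* 24.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal* 84.

Escanciano, J. C. (2023). Irregular identification of structural models with nonparametric unobserved heterogeneity. *Journal of Econometrics* 234.

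Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association* 84.

Hong, H., Ovchinnikov, A., Pogudin, G. and Yap, C. (2020). Global identifiability of differential models. *Communications on Pure and Applied Mathematics* 73.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* 64.

Hubert, E. (2003). Notes on triangular sets and triangulation-decomposition algorithms II: differential systems. *Lecture Notes in Computer Science* 2630.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Ljung, L. and Glad, T. (1994). On global identifiability for arbitrary model parametrizations. *Automatica* 30.

Loman, T. E., Browning, A. P. and Baker, R. E. (2026). Structural functional identifiability of unknown differential equation observation maps. arXiv:2611.22018.

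Matzkin, R. L. (2015). Estimation of nonparametric models with simultaneity. *Econometrica* 83.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Physical Review Letters* 64.

Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory* 10.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* 57.

Riquier, C. (1910). *Les systèmes d'équations aux dérivées partielles*. Gauthier-Villars.

Ritt, J. F. (1950). *Differential Algebra*. American Mathematical Society.

Seidenberg, A. (1956). An elimination theory for differential algebra. *University of California Publications in Mathematics* 3.

Singer, M. F. (1978). The model theory of ordered differential fields. *Journal of Symbolic Logic* 43.

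Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Tressl, M. (2005). The uniform companion for large differential fields of characteristic 0. *Transactions of the American Mathematical Society* 357.

Wilkie, A. J. (1999). A theorem of the complement and some new o-minimal structures. *Selecta Mathematica* 5.
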